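# NONSMOOTH CONVEX OPTIMIZATION WITH ADAPTIVELY TIMED OUTLIERS: THE BREAKDOWN POINT IS 1/(d+2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an $L$-Lipschitz convex function over a convex body of diameter $D$ in $\mathbb R^d$, using stochastic subgradients with covariance at most $\sigma^2I$. An adversary who sees the queries, but not future samples, replaces an $\varepsilon$-fraction of the responses at times of its choosing. We prove that the error can be made to vanish with $\sigma$, with arbitrarily high confidence, if and only if $\varepsilon<1/(d+2)$. We also determine the optimal error at constant confidence, for $\sigma\sqrt\varepsilon\le L$, outside a constant-factor window around this threshold. It is $\Theta(\sigma\sqrt\varepsilon D)$ when $\varepsilon\le c/d$ for a small absolute constant $c$, and $\Theta((\sigma\sqrt\varepsilon+\varepsilon L)D)$ when $\varepsilon\ge4/d$. A randomized polynomial-time method attains both rates with $\tilde O(d/\varepsilon)$ oracle calls, a number only logarithmic in $L/\sigma$. If the outliers are evenly spread, the same method attains $O(\sigma\sqrt\varepsilon D)$ for every $\varepsilon\le1/50$.

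**Keywords.** Breakdown point; Data contamination; Inexact oracles; Nonsmooth optimization.

## 1. Introduction

First-order methods often consume data as it arrives, and corrupted data need not arrive at a steady rate. A sensor can fail for an hour, and an attacker can wait until the iterates enter a particular region. This paper asks how much corruption of this kind nonsmooth optimization can survive. We consider

$$\min_{x\in\mathcal C}f(x):=\mathbb E_{\xi\sim\mathbb P}[\varphi(x;\xi)],\tag{1.1}$$

where $f$ is convex and $\mathcal C\subset\mathbb R^d$ is a convex body of diameter at most $D$. At each $x\in\mathcal C$, the stochastic subgradient $g(x;\xi)$ has a fixed mean $\bar g(x)\in\partial f(x)$ with $\|\bar g(x)\|\le L$. Its covariance is at most $\sigma^2I$.

Our starting point is the work of Li, Wright, and Diakonikolas [15]. They split an $\varepsilon$-corrupted sample into batches, estimate one subgradient robustly from each batch, and run a subgradient method. With $\tilde O(dL^2/(\sigma^2\varepsilon^2))$ samples they obtain an optimality gap of $O(\sigma\sqrt\varepsilon D)$. A central feature of this bound is that it does not involve $L$, so it vanishes with $\sigma$.

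That analysis needs *every batch* to contain an $O(\varepsilon)$ fraction of outliers, which a bound on the total number of outliers does not ensure. We keep only the bound on the total.

**Definition 1.1** (Online Contamination Model). Let $0<\varepsilon<1/2$. An algorithm fixes a number $N$ of oracle calls. At each call it names a point $x\in\mathcal C$, and a fresh $\xi\sim\mathbb P$ is drawn. The adversary knows the instance, the algorithm, and everything that has happened so far, including $x$ and $\xi$. It either delivers $g(x;\xi)$ or replaces it by an arbitrary vector. It may make at most $\lceil\varepsilon N\rceil$ replacements.

We say instead that the outliers are *evenly spread* if each response is replaced with conditional probability at most $\varepsilon$, given everything that precedes the draw of $\xi$.

### 1.1. Overview of Results.

**The Exact Breakdown Point.** An error that vanishes with $\sigma$, at arbitrarily high confidence, is attainable exactly when $\varepsilon<1/(d+2)$ (Theorem 3.3).

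Behind this statement is a sharp query bound for $\sigma=0$ and $k$ false responses. On a ball, every deterministic method needs more than $(d+2)k+d$ calls to guarantee a gap below $LD/(4d)$. Conversely, for every fixed accuracy, a deterministic method succeeds with $(d+2)k+O(\sqrt k)$ calls. The hidden constant is polynomial in $d$ and the inverse relative accuracy.

Even a positive threshold is not evident. Repeating each query of a cutting-plane method $2k+1$ times reaches accuracy $\alpha$ only for $\varepsilon\lesssim1/(d\log(LD/\alpha))$, and this fraction tends to zero with $\alpha$.

**Inexact Subgradients with Gross Errors.** Guarantees for inexact oracles usually involve the largest error or the average error. We show that a *trimmed* average suffices: an $\Omega(1/d)$ fraction of the errors can be ignored, without knowing which ones they are (Theorem 4.1). In particular, at constant confidence and for sufficiently small $\alpha$, the oracle complexity with $k$ false responses is

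$$\Theta\big(dk+d\log(LD/\alpha)\big).$$

**Optimal Statistical Rates.** Suppose $0<\sigma\sqrt\varepsilon\le L$. The smallest worst-case gap attainable with probability $2/3$ is as follows (Theorems 3.1 and 5.1).

| Contamination | Optimal gap |
|---|---|
| Online, $\varepsilon\le c/d$ | $\Theta(\sigma\sqrt\varepsilon D)$ |
| Online, $\varepsilon\ge4/d$ | $\Theta((\sigma\sqrt\varepsilon+\varepsilon L)D)$ |
| Evenly spread, $\varepsilon\le1/50$ | $\Theta(\sigma\sqrt\varepsilon D)$ |

Each upper bound uses $\tilde O(d/\varepsilon)$ calls and polynomial time. Up to logarithms, this is the cost of estimating a single subgradient to accuracy $\sigma\sqrt\varepsilon$. With random access to the data and $\varepsilon$ below an absolute constant, we also reduce the sample size in the model of [15] to $\tilde O(d/\varepsilon)$ (Corollary 5.1).

Unlike [15], we treat only convex objectives, and our rates hold at constant confidence. We do not determine the rate in the window $c/d<\varepsilon<4/d$.

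### 1.2. Further Related Work.

*Robust Stochastic Optimization:* The use of robust mean estimation inside first-order methods goes back to [7, 20]. Gao, Lowy, Zhou, and Wright [11] attain the optimal error from $\tilde O(d/\varepsilon)$ stored samples when $f$ is smooth. Their nonsmooth bound is $O((\sigma+L)\sqrt\varepsilon D)$. They also record the lower bound $\Omega(\sigma D\sqrt{d/N})$, so order $d/\varepsilon$ samples are needed for error $O(\sigma\sqrt\varepsilon D)$. Time-varying corruption is studied for smooth distributed problems in [10]. Cutting-plane methods for stochastic noise without outliers are developed in [16].

*Inexact Oracles:* Uniformly bounded errors are treated in [6, 15, 22]. An additive cost proportional to the number of outliers is familiar from online learning [25]. The closest precursor of Section 4 is due to Paes Leme, Podimata, and Schneider [19]. They replace hard cuts by density updates and obtain regret $O(C+d\log T)$, where $C$ is the total magnitude of the corruption. For an $\varepsilon$-fraction of gross errors, that bound leaves a gap of order $\varepsilon LD$. We remove this term for $\varepsilon\le c/d$ by using heavy-tailed densities. Corruption-tolerant cuts also appear in contextual search [14].

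*Searching with Lies:* For $d=1$ our threshold is the classical $1/3$ of Berlekamp [2] and Spencer and Winkler [24]. Binary search with $k$ errors was analyzed by Rivest et al. [21]. In those games the questioner chooses how to partition the candidates. In higher-dimensional optimization the algorithm chooses only a point, and the oracle chooses the direction of the cut.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_H^2=v^\top Hv$, and $x^\star$ minimizes $f$ over $\mathcal C$. The *gap* of $x$ is $f(x)-f(x^\star)$. We fix an arbitrary $x_0\in\mathcal C$. Algorithms know $L,D,\sigma,\varepsilon$. We make no attempt to optimize absolute constants.

Running times refer to real arithmetic, with convex subproblems treated as solved exactly. The set $\mathcal C$ is given by a projection operator and an inscribed ball. We use three known results.

**Fact 2.1** (Centers [12, 3]). *Call $z$ a center of a convex body $K$ if every closed halfspace containing $z$ contains at least $1/4$ of the volume of $K$. The centroid is a center. Given a membership oracle and inscribed and circumscribed balls, a center can be found with probability $1-\zeta$ in time polynomial in the dimension, $1/\zeta$, and the logarithm of the ratio of the radii.*

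**Fact 2.2** (Matrix Multiplicative Weights; see [1]). *Let $0\preceq A_t\preceq WI$ be $d\times d$ matrices. Let $Y_t$ be $\exp(W^{-1}\sum_{s<t}A_s)$, normalized to have trace one. Then*

$$\lambda_{\max}\Big(\sum_tA_t\Big)\le2\sum_t\langle A_t,Y_t\rangle+W\log d.$$

This form follows from the Golden–Thompson inequality and the bound $e^A\preceq I+2A$ for $0\preceq A\preceq I$.

**Fact 2.3** (Stable Subsets [8, Theorem 1.4]). *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/(2C)$, and draw $n\ge C(d\log(2d)+\log(1/\zeta))/\varepsilon$ independent vectors from a distribution with covariance at most $\sigma^2I$. With probability $1-\zeta$, some subset of at least $(1-C\varepsilon)n$ of them has mean within $C\sigma\sqrt\varepsilon$ of the true mean and covariance at most $C\sigma^2I$.*

## 3. The Breakdown Point

Certifying optimality at a kink can require $d+1$ subgradients, and the adversary needs to falsify only one of them. We first turn this observation into lower bounds. We then match the leading constant with an algorithm that never relies on more than $d+1$ subgradients at a time.

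### 3.1. Lower Bounds.

**Theorem 3.1** (Lower Bounds). *Let $\mathcal C$ be the ball of radius $D/2$ about the origin. Consider a possibly randomized algorithm that makes $N$ calls, of which $k$ may be replaced.*

1. *If $N\le(d+2)k+d$, then some instance with $\sigma=0$ and some adversary force a gap of at least $LD/(4d)$ with probability at least $1/(d+2)$.*
2. *If $2\le m\le d+1$ and $N\le mk/4$, then some instance with $\sigma=0$ and some adversary force a gap of at least $LD/(4(m-1))$ with probability at least $1/2$.*
3. *If $k\ge\varepsilon N$ and $\sigma\sqrt\varepsilon\le L$, then some instance and some adversary force a gap of at least $\sigma\sqrt\varepsilon D/4$ with probability at least $3/8$. The outliers can also be taken to be evenly spread.*

*Proof.* For $2\le m\le d+1$, choose unit vectors $v_1,\dots,v_m$ with $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/(m-1)$ for $i\ne j$. Define

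$$f_0(x)=L\max_i\langle v_i,x\rangle,\qquad f_j(x)=L\max_{i\ne j}\langle v_i,x\rangle\quad(1\le j\le m).$$

For each function, the clean response is $Lv_i$, where $i$ is the smallest maximizing index. If the response for $f_0$ is $Lv_i$, then it is also the response for every $f_j$ with $j\ne i$.

Put $\Delta=LD/(2(m-1))$. Then $\min f_0=0$, and $\min f_j\le f_j(Dv_j/2)=-\Delta$ for $j\ge1$. We claim that no point has gap less than $\Delta/2$ for two of these functions. For distinct $j,l\ge1$, this follows from $\max\{f_j,f_l\}=f_0\ge0$. For the pair $0,j$, the inequality $f_j(x)<-\Delta/2$ gives

$$f_0(x)\ge-L\sum_{i\ne j}\langle v_i,x\rangle>\Delta/2.$$

We describe response strategies that do not commit to a function. Call $f_j$ *alive* while it disagrees with at most $k$ responses. When $f_j$ is the true function, the adversary follows the strategy until it would exceed its budget. The two executions coincide whenever $f_j$ is alive at the end.

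*Part 1.* Take $m=d+1$. While at least three functions are alive, respond according to $f_0$. Once only two are alive, respond according to the one with more disagreements, breaking ties arbitrarily.

Each response disagrees with at most one live function. Eliminating $d+1$ functions therefore takes $(d+1)(k+1)$ responses. By the rule for the last two functions, the survivor must have received another $k$ disagreements. This totals $(d+2)k+d+1>N$ responses.

Hence two functions are alive at the end, and the output has gap at least $\Delta/2$ for one of them. Some fixed function plays this role with probability at least $1/(d+2)$.

*Part 2.* Always respond according to $f_0$. At most $m/4$ functions die, and the output has gap less than $\Delta/2$ for at most one function. Averaging over the $m+1$ functions gives failure probability at least $3m/(4(m+1))\ge1/2$.

*Part 3.* Let $\varphi(x;\xi)=\pm\xi x_1$, where $\xi=2\sigma/\sqrt\varepsilon$ with probability $\varepsilon/4$ and $\xi=0$ otherwise. The variance is at most $\sigma^2$, and $f(x)=\pm\sigma\sqrt\varepsilon x_1/2$. The adversary replaces nonzero responses by zero. These replacements are evenly spread, and by Markov's inequality a budget of $k$ covers all of them with probability at least $3/4$. On that event the output does not depend on the sign, and one sign gives a gap of at least $\sigma\sqrt\varepsilon D/4$. □

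For $\varepsilon\ge4/d$, Part 2 with $m=\lceil4/\varepsilon\rceil$ gives the lower bound $\varepsilon LD/16$ for every $N$.

**Remark 3.1.** Parts 1 and 2 also apply in the strong contamination model of [15], for any deterministic method that reads the samples in order and evaluates each one once. The adversary simulates the method in advance and inserts the linear losses $L\langle v_i,\cdot\rangle$.

### 3.2. Certificates with $d+1$ Cuts.

In the rest of this section, every response is first projected onto the ball of radius $L$. This does not increase its distance to $\bar g(x)$.

A *cut* $a=(x_a,g_a)$ consists of a query and its response. It defines the affine function $\ell_a(y)=\langle g_a,y-x_a\rangle$. A *bundle* is a set of cuts with convex weights $\lambda_a$, and its *aggregate* is $\ell=\sum_a\lambda_a\ell_a$. We build a small accuracy certificate, in the sense of [17], by combining dual averaging [18] with a Carathéodory reduction.

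Fix $\alpha>0$, and put $\mu=\alpha/D^2$ and $n_0=\lceil16L^2D^2/\alpha^2\rceil$. Start with the empty bundle and $\ell=0$. The $n$-th *bundle step* is as follows.

1. Query at $x=\operatorname{Proj}_{\mathcal C}(x_0-\nabla\ell/\mu)$.
2. Give the new cut weight $\theta_n=2/(n+1)$, and multiply the old weights by $1-\theta_n$.
3. Among convex weights that preserve $\sum_a\lambda_ag_a$, choose a basic solution maximizing $\sum_a\lambda_a\ell_a(0)$. Drop the cuts of weight zero.

The linear program in the last step has $d+1$ equality constraints, so at most $d+1$ cuts remain. That step changes the aggregate only by adding a nonnegative constant.

**Lemma 3.1** (Small Certificates). *Whatever the responses, after $n_0$ bundle steps the point $\hat x=\sum_a\lambda_ax_a$ has gap at most*

$$\alpha+D\max_a\|g_a-\bar g(x_a)\|,$$

*where the maximum ranges only over the final bundle.*

*Proof.* Let $\psi_n=\min_{y\in\mathcal C}\{\ell(y)+\frac\mu2\|y-x_0\|^2\}$, evaluated after step $n$. Consider the aggregate $\ell$ before step $n$. The query $x$ attains $\psi_{n-1}$, so $\ell(x)\le\psi_{n-1}$. The new affine function $\ell_+$ vanishes at $x$, and $\ell_+-\ell$ is $2L$-Lipschitz. By strong convexity, for every $y\in\mathcal C$,

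$$\ell(y)+\theta_n(\ell_+-\ell)(y)+\frac\mu2\|y-x_0\|^2\ge(1-\theta_n)\psi_{n-1}+\frac\mu2\|y-x\|^2-2\theta_nL\|y-x\|.$$

Thus $\psi_n\ge(1-\theta_n)\psi_{n-1}-2\theta_n^2L^2/\mu$. Induction gives $\psi_n\ge-8L^2/(\mu(n+1))$. Hence $\psi_{n_0}\ge-\alpha/2$, and the final aggregate satisfies $\ell(x^\star)\ge-\alpha$. By convexity,

$$f(\hat x)-f(x^\star)\le\sum_a\lambda_a\langle\bar g(x_a),x_a-x^\star\rangle\le-\ell(x^\star)+D\max_a\|g_a-\bar g(x_a)\|.\qquad\square$$

### 3.3. Auditing the Bundle.

By Lemma 3.1, a false cut is harmless once it has been dropped. We therefore keep re-querying only the current cuts, and we undo work when one of them is discredited. Rewinding is borrowed from interactive coding [23], and cancellation of conflicting responses from majority voting [4].

Each cut $a$ has a birth round $b_a$ and a multiset $Q_a$ of supporting responses, called its *pool*. For an integer $R\ge1$, the *insertion rounds* are $1,R+1,\dots,(n_0-1)R+1$.

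**Algorithm 1: Audited Bundle Method**

*Input:* $\alpha$, $R$, $N$, and a tolerance $\delta\ge0$. Set $i=1$ and $S_0=\emptyset$.

1. If $i$ is an insertion round, apply the next bundle step to $S_{i-1}$ to obtain $S_i$. For the new cut, set $b_a=i$ and $Q_a=\{g_a\}$. In any other round, set $S_i=S_{i-1}$.
2. *Audit* the cuts $a\in S_i$, from youngest to oldest:
   - While $1\le|Q_a|\le i-b_a+1$, query at $x_a$. If the response is farther than $2\delta$ from some element of $Q_a$, discard both; this is a *conflict*. Otherwise add the response to $Q_a$.
   - If $Q_a$ becomes empty, the audit *fails*. Erase rounds $b_a,\dots,i$, set $i=b_a$, and go to Step 1.
3. Increase $i$ by one and go to Step 1.

*Output:* just before call $N+1$ would be made, return the point $\hat x$ of the bundle $S_{i-1}$.

**Theorem 3.2** (Each False Response Costs $d+2$ Calls). *Suppose that all but $k$ responses are within $\delta$ of $\bar g$ at the queried point. If*

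$$N>\Big(d+2+\frac2R\Big)(k+n_0R)+n_0,\tag{3.1}$$

*then Algorithm 1 returns a point with gap at most $\alpha+3N\delta D$. In particular, when $\delta=0$, accuracy $\alpha$ is attained with*

$$N=(d+2)k+O\big(\sqrt{dkn_0}+dn_0\big)$$

*calls.*

*Proof.* When the audit of $a$ in round $i$ begins,

$$|Q_a|\ge i-b_a+1.\tag{3.2}$$

This holds at birth. Otherwise $a$ passed its audit in round $i-1$, which has not been erased, and successful audits never shrink a pool. An audit makes calls only if equality holds in (3.2). In that case write $q=i-b_a+1$ for the initial pool size.

Consider such an audit with $p$ conflicts.

- If it succeeds, it makes $1+2p$ calls.
- If it fails, then $p\ge q$ and it makes $q+2(p-q)$ calls.
- If it is interrupted by the end of the run with pool size $q-u$, then $p\ge u$ and it has made $u+2(p-u)$ calls.

Set $u=0$ if no audit is interrupted. Designate as *routine* each insertion call, and one call from each successful audit that makes any.

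*The cost of a failure.* A failed audit erases $q-1$ complete rounds and the current round. The complete rounds contain at most $(d+1)(q-1)$ routine audit calls. There are at most $1+(q-1)/R$ erased insertions. The current round contains at most $(q-1)/R$ successful audits, because only younger cuts have been audited in it.

Together with the $q$ calls singled out in the failed audit, these number at most $\kappa q$, where $\kappa=d+2+2/R$. We charge them to $q$ conflicts of that audit. Each execution of a round is erased at most once, so nothing is charged twice.

*The total cost.* Let $P$ be the total number of conflicts, and let $i$ now denote the final round index. The rounds that were not erased contain at most $(d+1)i+n_0$ routine calls. Apart from $u$ conflicts of the interrupted audit, each conflict accounts for either at most $\kappa$ calls or two calls. Since $u\le i$,

$$N\le\kappa(P-u)+u+(d+1)i+n_0\le\kappa(P-u+i)+n_0.$$

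By (3.1),

$$P-u+i>k+n_0R.\tag{3.3}$$

*Correctness.* The conflicts are disjoint pairs of responses, and each pair contains a false response. Thus $P\le k$, and (3.3) gives $i>n_0R$. The output bundle has therefore undergone all $n_0$ steps.

By (3.2) and (3.3), each of its pools has size at least $i-n_0R-u>k-P$. At most $k-P$ false responses lie outside conflicts. Hence each pool $Q_a$ contains a response within $\delta$ of $\bar g(x_a)$.

Every response added to $Q_a$ was within $2\delta$ of an earlier member, and the first member was $g_a$. Therefore $\|g_a-\bar g(x_a)\|\le3N\delta$, and Lemma 3.1 bounds the gap. For the last claim, take $R=\lceil\sqrt{(k+1)/(dn_0)}\,\rceil$. □

Call $\varepsilon$ *tolerable* in dimension $d$ if the following holds. For every $\mathcal C$, $L$, and $\alpha,\zeta>0$, there are an algorithm and a number $\sigma_0>0$ such that, whenever $\sigma\le\sigma_0$, the algorithm attains gap at most $\alpha$ with probability at least $1-\zeta$ under Definition 1.1.

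**Theorem 3.3** (Breakdown Point). *The fraction $\varepsilon$ is tolerable in dimension $d$ if and only if $\varepsilon<1/(d+2)$. If $\varepsilon=(1-\gamma)/(d+2)$ with $0<\gamma<1$ and $\alpha\le LD$, a deterministic algorithm suffices, with*

$$N=O\Big(\Big(\frac d\gamma+\frac1{\gamma^2}\Big)\frac{L^2D^2}{\alpha^2}\Big).$$

*Proof.* If $\varepsilon\ge1/(d+2)$, then $N\le(d+2)\lceil\varepsilon N\rceil$ for every $N$, and Part 1 of Theorem 3.1 applies.

Otherwise take $R=\lceil4/(\gamma(d+2))\rceil$, so that $(d+2+2/R)\varepsilon\le1-\gamma/2$. Then (3.1) holds with $k=\lceil\varepsilon N\rceil$ for some $N=O(dn_0R/\gamma)$, which is of the stated order.

Set $\delta=\alpha/(3ND)$. By Chebyshev's inequality, all $N$ clean responses are within $\delta$ of their means, except with probability $Nd\sigma^2/\delta^2$. This probability is at most $\zeta$ when $\sigma\le\sigma_0:=\delta\sqrt{\zeta/(Nd)}$. Theorem 3.2 then gives gap at most $2\alpha$, and it remains to rescale $\alpha$. □

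## 4. Inexact Subgradients with Gross Errors

Algorithm 1 reaches the exact threshold, but it converges slowly and is sensitive to small errors. We now remove both drawbacks at the price of a constant factor in the threshold.

### 4.1. A Center-of-Gravity Method with Soft Cuts.

Assume that all responses have norm at most $\Lambda$, where $\Lambda\ge L$. Fix $0<\alpha\le\Lambda D$, and put $\rho=\alpha/(\Lambda D)$ and $\nu=8(d+1)$.

We maintain a continuous convex function $V:\mathcal C\to[1,\infty)$ and weight each candidate $y$ by $V(y)^{-\nu}$. Associated with $V$ is the set

$$K(V)=\big\{(\tau y,\tau,\tau w):\ y\in\mathcal C,\ w\in[0,1]^{\nu-d-1},\ 0\le\tau\le1/V(y)\big\}\subset\mathbb R^\nu.$$

It is a convex body, because the perspective of $V$ is convex. Integrating over $w$ and $\tau$ gives

$$\operatorname{vol}K(V)=\frac1\nu\int_{\mathcal C}V(y)^{-\nu}\,dy.\tag{4.1}$$

Likewise, for a uniform point of $K(V)$, the coordinate $y$ has density proportional to $V^{-\nu}$.

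**Algorithm 2: Soft Center of Gravity**

Start with $V_1\equiv1$. At step $t$:

1. Find a center $(\tau_tx_t,\tau_t,\tau_tw_t)$ of $K(V_t)$, and query at $x_t$ to obtain $g_t$.
2. Set $h_t(y)=\langle g_t,y-x_t\rangle+\alpha$ and
$$\eta_t=\min\Big\{\frac1{\max_{y\in\mathcal C}h_t(y)/V_t(y)},\ \frac1{\nu\alpha\tau_t}\Big\}.$$
3. Set $V_{t+1}=V_t+\eta_t(h_t)_+$.

**Lemma 4.1** (One Step). *For every response $g_t$ and every $y\in\mathcal C$,*

$$\operatorname{vol}K(V_{t+1})\le\frac{31}{32}\operatorname{vol}K(V_t),\qquad\frac{V_{t+1}(y)}{V_t(y)}\le1+\min\Big\{1,\frac{2h_t(y)_+}{\nu\alpha}\Big\}.$$

*Proof.* Probabilities in this proof refer to a uniform point of $K=K(V_t)$. The function $\chi=\eta_t\tau h_t(y)$ is linear on $\mathbb R^\nu$, and its value at the center is $\eta_t\tau_t\alpha>0$. We claim that

$$\Pr(\chi\ge1/\nu)\ge1/16.$$

If $\eta_t=1/(\nu\alpha\tau_t)$, the claim follows from the definition of a center. Otherwise $\chi(z^\circ)=1$ at some $z^\circ\in K$. Then the set

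$$(1-1/\nu)\big(K\cap\{\chi\ge0\}\big)+z^\circ/\nu$$

lies in $K\cap\{\chi\ge1/\nu\}$, and its probability is at least $(1-1/\nu)^\nu/4\ge1/16$.

On the event $\chi\ge1/\nu$, the bound $\tau\le1/V_t(y)$ gives $V_{t+1}(y)\ge(1+1/\nu)V_t(y)$. Since $(1+1/\nu)^{-\nu}\le1/2$, the volume ratio $\mathbb E[(V_{t+1}/V_t)^{-\nu}]$ is at most $31/32$.

The first term in the definition of $\eta_t$ gives $V_{t+1}\le2V_t$. For the remaining bound it suffices to prove $\tau_t\ge\bar\tau/2$, where $\bar\tau=1/\min V_t$.

The density of $\tau$ is proportional to $\tau^{\nu-d-1}\phi(\tau)$, where

$$\phi(\tau)=\operatorname{vol}_d\{\tau y:\ y\in\mathcal C,\ V_t(y)\le1/\tau\}.$$

By the Brunn–Minkowski inequality, $\phi^{1/d}$ is concave on $[0,\bar\tau]$. Hence $\phi(\tau)/(\bar\tau-\tau)^d$ is nondecreasing, and $\tau/\bar\tau$ stochastically dominates a $\operatorname{Beta}(\nu-d,d+1)$ variable. It follows that

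$$\mathbb E[1-\tau/\bar\tau]\le\frac{d+1}{\nu+1}\le\frac18.$$

A center satisfies $\Pr(\tau\le\tau_t)\ge1/4$. Markov's inequality now gives $1-\tau_t/\bar\tau\le1/2$. □

Thus every step removes a constant fraction of the volume, while a false response reduces the weight of the optimum by a factor of at most $2^\nu$.

For a reference point $x_t^\star$, define the *error* of response $t$ by

$$e_t=\big(\langle g_t,x_t^\star-x_t\rangle+f(x_t)-f(x_t^\star)\big)_+.$$

The subgradient inequality gives

$$e_t\le|\langle g_t-\bar g(x_t),x_t^\star-x_t\rangle|.\tag{4.2}$$

During Algorithm 2, the reference point is $x_t^\star=x^\star$.

**Lemma 4.2** (Many Good Iterates). *Run Algorithm 2 for $n$ steps, and let $n_{\rm good}$ count the iterates with gap less than $2\alpha$. For every set $\mathcal E$ of steps,*

$$\frac n{32}\le d\log\frac1\rho+\nu|\mathcal E|+\frac2\alpha\sum_{t\notin\mathcal E}e_t+4n_{\rm good}.$$

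*Proof.* Let $y\in x^\star+\rho(\mathcal C-x^\star)$. Then $\langle g_t,y-x^\star\rangle\le\alpha$, so

$$h_t(y)\le e_t+2\alpha-\big(f(x_t)-f(x^\star)\big).$$

Apply the second inequality of Lemma 4.1, using the factor $2$ for steps in $\mathcal E$. This gives

$$\nu\log V_{n+1}(y)\le\nu|\mathcal E|+\frac2\alpha\sum_{t\notin\mathcal E}e_t+4n_{\rm good}.$$

These points $y$ occupy a fraction $\rho^d$ of $\mathcal C$. On the other hand, Lemma 4.1 and (4.1) give $\int_{\mathcal C}V_{n+1}^{-\nu}\le e^{-n/32}\operatorname{vol}\mathcal C$. Comparing the two estimates proves the lemma. □

### 4.2. Selecting an Output.

Averaging the iterates would bring back the dependence on $L$. We instead combine a few randomly chosen iterates by a line search based on probabilistic bisection [13].

Parametrize a segment in $\mathcal C$ by $x(\theta)=x'+\theta(x''-x')$ for $\theta\in[0,1]$. Start with the weight function $w\equiv1$ on $[-1,2]$, and repeat the following $n$ times.

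1. Let $\theta_t$ be the median of $w$. Query at $x(\theta_t)$, with the parameter clipped to $[0,1]$.
2. Set $s_t=1$ if $\theta_t>1$, and $s_t=-1$ if $\theta_t<0$. Otherwise let $s_t\in\{\pm1\}$ be the sign of $\langle g_t,x''-x'\rangle$, breaking ties arbitrarily.
3. Multiply $w(\theta)$ by $1+\frac18s_t\operatorname{sign}(\theta_t-\theta)$.

Return the point given by a median of $\theta_1,\dots,\theta_n$, clipped to $[0,1]$. During the search, the reference point $x_t^\star$ is a fixed minimizer of $f$ on the segment.

**Lemma 4.3** (Robust Line Search). *Suppose that $n>64\log(3/\rho)$ and that at most $n/8$ responses have $e_t\ge\alpha$. Then the value at the returned point exceeds the minimum on the segment by at most $2\alpha$.*

*Proof.* The total weight remains $3$. Every subinterval of $[-1,2]$ of length $\rho$ therefore contains a point $\theta$, distinct from all $\theta_t$, whose final weight is at most $3/\rho$. Using $\log(1+u)\ge u-u^2$ for $u=\pm1/8$, we obtain

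$$\sum_ts_t\operatorname{sign}(\theta_t-\theta)\le\frac n8+8\log\frac3\rho<\frac n4.$$

Let $[\beta_-,\beta_+]\subseteq[0,1]$ consist of the parameters whose values are within $\alpha$ of the minimum on the segment. Choose points as above with $\theta_-\in[\beta_--\rho,\beta_-]$ and $\theta_+\in[\beta_+,\beta_++\rho]$. Averaging their inequalities gives

$$\sum_{\theta_t>\theta_+}s_t-\sum_{\theta_t<\theta_-}s_t<\frac n4.$$

Each step in these sums with $e_t<\alpha$ contributes $+1$. For $\theta_t\notin[0,1]$ this holds by definition. Otherwise it follows from $\langle g_t,x_t^\star-x_t\rangle<0$.

Hence fewer than $n/4+2(n/8)=n/2$ of the $\theta_t$ lie outside $[\theta_-,\theta_+]$. The clipped median is therefore within $\rho$ of $[\beta_-,\beta_+]$. The claim follows because $L\rho D\le\alpha$. □

Put $M=2^{11}$ and $\omega=2^{-16}$.

**Algorithm 3: Optimization with Gross Errors**

*Input:* $\alpha$, $\Lambda$, and a number $T$ of calls divisible by $2M$.

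1. Run Algorithm 2 for $T/2$ steps, and set $y_0=x_0$.
2. For $j=1,\dots,M$, choose one of its iterates uniformly at random. Search the segment joining it to $y_{j-1}$ with $T/(2M)$ calls, and call the result $y_j$.

*Output:* $y_M$.

**Theorem 4.1** (Trimmed-Error Guarantee). *Let $T\ge2^{19}d\log(3\Lambda D/\alpha)$. Call a run admissible if some set $\mathcal E$ of calls satisfies*

$$|\mathcal E|\le\frac{\omega T}d,\qquad\frac1T\sum_{t\notin\mathcal E}e_t\le\omega\alpha.$$

*Against any adaptive responses of norm at most $\Lambda$, the probability that the run is admissible and $y_M$ has gap greater than $2(M+1)\alpha$ is at most $1/20$. The running time is polynomial in $d$, $T$, and the logarithm of the aspect ratio of $\mathcal C$.*

*Proof.* Since $1\le V_t\le2^T$, we have $2^{-T}K(V_1)\subseteq K(V_t)\subseteq K(V_1)$. By Fact 2.1, all centers can be found in polynomial time, with total failure probability at most $1/40$. Assume that they are found.

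In an admissible run, apply Lemma 4.2 with $n=T/2$. Each of the first three terms on its right-hand side is at most $T/256$. Hence at least a $1/512$ fraction of the iterates have gap less than $2\alpha$. Given any such list of iterates, the $M$ random choices miss all the good ones with probability at most $e^{-4}$.

An admissible run also has at most $2\omega T=\frac18\cdot\frac T{2M}$ calls with $e_t\ge\alpha$. Lemma 4.3 therefore applies to every line search. Each $y_j$ is then at most $2\alpha$ worse than the better endpoint of its segment. If a good iterate is chosen at least once, the final gap is at most $2(M+1)\alpha$. Finally, $1/40+e^{-4}<1/20$. □

**Corollary 4.1** (Oracle Complexity with $k$ False Responses). *Let $\sigma=0$ and $\alpha\le LD/8$. Gap $\alpha$ can be attained with probability at least $2/3$ using*

$$O\big(d\log(LD/\alpha)+k\min\{d,LD/\alpha\}\big)$$

*calls. In the worst case the second term is necessary. The first is also necessary when $\alpha\le LD/(Cd)$, for a sufficiently large absolute constant $C$.*

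*Proof.* Project all responses onto the ball of radius $\Lambda=L$, and run Algorithm 3 with accuracy $\alpha/(2M+2)$. To obtain the term $kd$, let $\mathcal E$ contain the false responses. To obtain the term $kLD/\alpha$, let $\mathcal E=\emptyset$ and use $e_t\le2LD$ for those responses.

The lower bound on the second term is Part 2 of Theorem 3.1 with $m=\min\{d+1,\lceil LD/(4\alpha)\rceil\}$. For the first term, randomized algorithms need $\Omega(d\log(LD/(\alpha\sqrt d)))$ exact calls on a cube of diameter $D$ [5]. □

## 5. Outlier-Robust Stochastic Optimization

### 5.1. Filtering across Batches.

By (4.2), Algorithm 3 needs accuracy only along $x_t^\star-x_t$, and only on average. Batches of size about $1/\varepsilon$ therefore suffice, although they are far too small to estimate a subgradient in norm. The relevant direction is unknown, so we share one filter among all batches. Its scores are of the matrix-exponential type introduced in [9].

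Assume $\sigma>0$, and fix an integer $B\ge1/\varepsilon$. We answer the $t$-th query $x_t$ of Algorithm 3 as follows.

1. Obtain $Y_t$ from Fact 2.2 with $W=84d\sigma^2$, and put
$$H_t=Y_t+\frac Id+\frac{(x_t-x_0)(x_t-x_0)^\top}{D^2}.$$
2. Call the contaminated oracle $B$ times at $x_t$, obtaining $z_1,\dots,z_B$.
3. Consider the pairs $(c,J)$ in which $c$ is the $\|\cdot\|_{H_t}$-projection of some $z_i$ onto the Euclidean ball of radius $L$, and $\sum_{i\in J}\|z_i-c\|_{H_t}^2\le84\sigma^2B$. By sorting, find such a pair with $|J|$ as large as possible.
4. Set $\tilde z_i=z_i$ for $i\in J$ and $\tilde z_i=c$ otherwise. Return $g_t=\frac1B\sum_i\tilde z_i$, and set $A_t=\frac1B\sum_i(\tilde z_i-c)(\tilde z_i-c)^\top$.

By construction, $\langle A_t,H_t\rangle\le84\sigma^2$. Hence $\operatorname{tr}A_t\le W$, and $\|g_t\|\le\Lambda:=L+\sqrt W$.

**Lemma 5.1** (Directional Accuracy). *Let $T\ge d\log d$. Under either form of contamination, there are a random set $\mathcal O$ of batches and random numbers $e_t'\ge0$ such that*

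$$e_t\le e_t'+2LD\,\mathbb I\{t\in\mathcal O\},\qquad\mathbb E\sum_te_t'=O(\sigma\sqrt\varepsilon DT),\qquad\mathbb E|\mathcal O|\le16\varepsilon T.$$

*If the outliers are evenly spread and $\varepsilon\le1/50$, then also $\mathbb E|\mathcal O|\le3\cdot2^{-B/8}T$.*

*Proof.* Condition on the history before batch $t$. This fixes $H_t$, $\bar g=\bar g(x_t)$, and $u_t=x_t^\star-x_t$. Let $z_1^0,\dots,z_B^0$ be the clean responses, which are conditionally i.i.d.

**Few clean responses are extreme.** Since $\operatorname{tr}H_t\le3$, the variables $Z_i=\|z_i^0-\bar g\|_{H_t}^2$ have mean at most $3\sigma^2$. Let $r_t$ be the least number of them whose deletion leaves a sum of at most $18\sigma^2B$. For an integer $j\ge1$, the event $r_t>j$ implies

$$\sum_i\min\Big\{1,\frac{jZ_i}{18\sigma^2B}\Big\}\ge j.$$

Indeed, either the $j$ largest summands all equal one, or the other summands are untruncated and add up to more than $j$. The expectation of the sum is at most $j/6$. Chernoff's bound gives $\Pr(r_t>j)\le(e/6)^j\le2^{-j}$, and hence $\mathbb Er_t\le2$.

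Let $k_t$ count the replacements in the batch, put $n_t=k_t+r_t$, and define $\mathcal O=\{t:n_t>B/4\}$. Since $\varepsilon B\ge1$,

$$\mathbb E\sum_t\frac{n_t}B\le4\varepsilon T.\tag{5.1}$$

This gives $\mathbb E|\mathcal O|\le16\varepsilon T$. For evenly spread outliers with $\varepsilon\le1/50$, we have $\Pr(k_t>B/8)\le(8e\varepsilon)^{B/8}\le2^{-B/8}$. Together with $\Pr(r_t>B/8)\le2\cdot2^{-B/8}$, this gives the second bound on $\mathbb E|\mathcal O|$.

**The error of one batch.** Define nonnegative numbers by

$$p_t^2=u_t^\top A_tu_t,\qquad q_t^2=\frac1B\sum_i\langle z_i^0-\bar g,u_t\rangle^2,\qquad m_t=\Big|\frac1B\sum_i\langle z_i^0-\bar g,u_t\rangle\Big|,$$

and set $e_t'=m_t+3\sqrt{n_t/B}\,(p_t+q_t)$.

If $t\in\mathcal O$, we use $\|c-\bar g\|\le2L$ to get

$$|\langle g_t-\bar g,u_t\rangle|\le p_t+2LD\le e_t'+2LD.$$

Now suppose $t\notin\mathcal O$. The indices that are neither replaced nor deleted form a set $G$ with $|G|\ge B-n_t\ge3B/4$. Some $i\in G$ has $Z_i\le24\sigma^2$. Since $\|\bar g\|\le L$, the projection $c'$ of $z_i$ also satisfies $\|c'-\bar g\|_{H_t}^2\le24\sigma^2$. Thus

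$$\sum_{i\in G}\|z_i-c'\|_{H_t}^2\le(36+48)\sigma^2B,$$

and the selected pair has $|J|\ge B-n_t$.

Let $F$ consist of the indices in $J$ that were not replaced. Its complement has size at most $2n_t\le B/2$. For $i\in F$, we have $c-\bar g=(z_i^0-\bar g)-(\tilde z_i-c)$. Minkowski's inequality therefore gives $|\langle c-\bar g,u_t\rangle|\le\sqrt2\,(p_t+q_t)$. Moreover,

$$g_t-\frac1B\sum_iz_i^0=\frac1B\sum_{i\notin F}\big[(\tilde z_i-c)+(c-\bar g)-(z_i^0-\bar g)\big].$$

By Cauchy–Schwarz,

$$|\langle g_t-\bar g,u_t\rangle|\le m_t+\Big(\sqrt{\frac{2n_t}B}+\frac{2\sqrt2\,n_t}B\Big)(p_t+q_t)\le e_t'.$$

In both cases, (4.2) yields the stated bound on $e_t$.

**Summing the errors.** Fact 2.2 gives

$$\lambda_{\max}\Big(\sum_tA_t\Big)\le84\sigma^2(2T+d\log d)\le252\sigma^2T.$$

Write $u_t=(x_t^\star-x_0)-(x_t-x_0)$. There are at most $M+1$ distinct reference points. The last term of $H_t$ ensures that $(x_t-x_0)^\top A_t(x_t-x_0)\le84\sigma^2D^2$. Consequently $\sum_tp_t^2=O(\sigma^2D^2T)$ in every run.

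The covariance assumption gives $\mathbb Eq_t^2\le\sigma^2D^2$ and $\mathbb Em_t\le\sigma D/\sqrt B$. Combining these bounds with (5.1) by Cauchy–Schwarz, we obtain $\mathbb E\sum_te_t'=O(\sigma\sqrt\varepsilon DT)$. □

### 5.2. Optimal Rates.

**Theorem 5.1** (Outlier-Robust Convex Optimization). *Suppose $0<\sigma\sqrt\varepsilon\le L$, and put $\mathcal L=\log(2dL/(\sigma\varepsilon))$. There is an absolute constant $c>0$ such that Algorithm 3, with the estimator above, has the following guarantees in polynomial time and with probability at least $4/5$.*

1. *Under Definition 1.1 with $\varepsilon\le c/d$, the gap is $O(\sigma\sqrt\varepsilon D)$, using $O(d\mathcal L/\varepsilon)$ calls.*
2. *Under Definition 1.1 with any $\varepsilon$, the gap is $O((\sigma\sqrt\varepsilon+\varepsilon L)D)$, using $O(d\mathcal L/\varepsilon)$ calls.*
3. *For evenly spread outliers with $\varepsilon\le1/50$, the gap is $O(\sigma\sqrt\varepsilon D)$, using $O(d\mathcal L(1/\varepsilon+\log d))$ calls.*

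*Proof.* Let $C$ be a large absolute constant. Take $\alpha=C\sigma\sqrt\varepsilon D$ in Parts 1 and 3, and $\alpha=C(\sigma\sqrt\varepsilon+\varepsilon L)D$ in Part 2. We may assume $\alpha\le LD$, since otherwise every point has gap at most $\alpha$. Some $T=O(d\mathcal L)$ then satisfies the requirements of Theorem 4.1 and Lemma 5.1. The total number of calls is $BT$.

In Parts 1 and 2, take $B=\lceil1/\varepsilon\rceil$. In Part 3, take $B=\lceil1/\varepsilon+8\log_2(60d/\omega)\rceil$. By Markov's inequality, with probability at least $9/10$, both $\sum_te_t'$ and $|\mathcal O|$ are at most $20$ times the bounds on their expectations.

On this event the run is admissible:

- In Part 1, take $\mathcal E=\mathcal O$ and $c=\omega/320$.
- In Part 2, take $\mathcal E=\emptyset$, and use $2LD|\mathcal O|\le640\varepsilon LDT$.
- In Part 3, take $\mathcal E=\mathcal O$, whose size is at most $60\cdot2^{-B/8}T\le\omega T/d$.

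Theorem 4.1 completes the proof. □

### 5.3. Stored Data and CVaR Minimization.

In the strong contamination model of [15], the adversary inspects the entire sample before replacing an $\varepsilon$-fraction of it. Random access removes its control over timing. Rounding the queries to a grid, as in [11], handles the dependence between the outliers and the clean data.

**Corollary 5.1** (Strong Contamination with Random Access). *Let $\varepsilon$ be below a sufficiently small absolute constant, and suppose $0<\sigma\sqrt\varepsilon\le L$. Given random access to $O(d\mathcal L/\varepsilon)$ strongly contaminated samples, one can attain gap $O(\sigma\sqrt\varepsilon D)$ with probability at least $3/4$. The method runs in polynomial time and evaluates $\tilde O(d/\varepsilon)$ subgradients.*

*Proof.* Put $h=\sigma\sqrt\varepsilon D/L$. Define $\pi(x)$ by rounding $x$ to $(h/\sqrt d)\mathbb Z^d$ and then projecting onto $\mathcal C$. On $\mathcal C$, this map takes $e^{O(d\mathcal L)}$ values and satisfies $\|\pi(x)-x\|\le h$.

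By a union bound, with probability at least $19/20$, the clean subgradients at each of these values have a subset as in Fact 2.3. Condition on the clean and corrupted data, and assume this event.

Answer a call at $x$ by evaluating a uniformly chosen stored sample at $\pi(x)$. The response is within total variation distance $O(\varepsilon)$ of a uniform draw from the corresponding subset. Under a coupling, we therefore have evenly spread outliers at rate $O(\varepsilon)$ and clean covariance $O(\sigma^2)I$. The clean mean $\bar g'(x)$ has norm $O(L)$ and satisfies

$$\langle\bar g'(x),y-x\rangle\le f(y)-f(x)+2Lh+O(\sigma\sqrt\varepsilon D)\qquad(y\in\mathcal C).$$

The proof of Lemma 5.1 uses the subgradient inequality only through (4.2). Replacing $\bar g$ by $\bar g'$ thus adds $O(\sigma\sqrt\varepsilon D)$ to each $e_t$. The proof of Part 3 of Theorem 5.1 then applies with larger constants. □

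Finally, consider Conditional Value-at-Risk (CVaR) at level $\beta\in(0,1]$, which is treated in [15, Section 4.1]. Its per-sample objective is

$$\varphi(w,s;\xi)=s+\beta^{-1}\big(\ell(w;\xi)-s\big)_+,$$

where the loss $\ell$ is convex and differentiable in $w$.

**Corollary 5.2** (CVaR with Adaptively Timed Outliers). *Suppose $\mathbb E[\nabla\ell\,\nabla\ell^\top]\preceq G^2I$ throughout $\mathcal C$, where $G\ge1$. Under Definition 1.1, gap $O(GD\sqrt\varepsilon/\beta)$ is attainable with probability at least $4/5$, using $O((d/\varepsilon)\log(2d/\varepsilon))$ calls.*

*Proof.* Use the subgradient $(\beta^{-1}\mathbb I\{\ell>s\}\nabla\ell,\ 1-\beta^{-1}\mathbb I\{\ell>s\})$. Its second-moment matrix is at most $2G^2\beta^{-2}I$, so we may take $L=\sigma=\sqrt2\,G/\beta$. Apply Part 2 of Theorem 5.1. □

Thus, at constant confidence, the CVaR error bound of [15] survives adaptive timing, and its sample size falls from $\tilde O(d/\varepsilon^2)$ to $\tilde O(d/\varepsilon)$.

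## 6. Conclusion

When an adversary chooses which subgradients to corrupt, the error of nonsmooth convex optimization can be made to vanish with the noise exactly when $\varepsilon<1/(d+2)$. Outside a constant-factor window around this threshold, we determined the optimal error and attained it with $\tilde O(d/\varepsilon)$ calls.

Several questions remain. One is whether linear convergence and the rate $\sigma\sqrt\varepsilon D$ can be attained efficiently for every $\varepsilon\le(1-\gamma)/(d+2)$, with constants depending only on $\gamma$. Others are the optimal dependence on the confidence level, and the breakdown point for stationarity of weakly convex functions.
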